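# A SHORT CONVERGENCE PROOF FOR THE NEWTON-SECANT METHOD WITH VALUES IN A CONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the inclusion $f(x)+g(x)\in C$, where $f$ and $g$ map a reflexive Banach space into a Banach space, $f$ has a Lipschitz derivative, $g$ is continuous with bounded second order divided differences, and $C$ is a closed convex cone. Under a surjectivity condition and smallness conditions on the data, Pietrus and Jean-Alexis proved that the Newton-secant method converges with R-order at least $\frac{1+\sqrt5}{2}$. We give a short proof of their theorem with the same assumptions, radius and error estimate. A single penalized minimization replaces the perturbation theory of convex processes and controls each step by the distance to the cone.

2020 *Mathematics Subject Classification:* 49J53, 47H04, 65J15, 65K10.

*Key words:* variational inclusion, divided differences, closed convex cone, exact penalty, semilocal convergence.

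## 1. Introduction

Variational inclusions, in the sense of Robinson [15], provide a common framework for equations, systems of inequalities and optimality conditions. We are concerned with the inclusion

$$f(x)+g(x)\in C, \tag{1}$$

where $f,g:X\to Y$ act between Banach spaces, $f$ is differentiable, $g$ admits divided differences and $C\subset Y$ is a closed convex cone.

For $g=0$, Robinson [14] extended Newton's method to (1) by taking a shortest step that satisfies the linearized inclusion. For $C=\{0\}$, Cătinaş [5] combined the derivative of $f$ with a divided difference of $g$ and obtained the order $p=\frac{1+\sqrt5}{2}$. Geoffroy and Piétrus [9] studied this combination locally for general variational inclusions. Pietrus and Jean-Alexis [12, Theorem 4.1] then proved a semilocal convergence theorem for (1).

The proof in [12] imports Robinson's perturbation theorem for convex processes [13, Theorem 5] to show that the subproblems are feasible. It uses separate arguments to show that they have solutions, to bound the steps through an auxiliary inclusion, and to identify the limit. The rate is obtained as in [5], from a threefold induction, a lower bound for the Fibonacci numbers and Bernoulli's inequality.

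Among later works, Ferreira [7] treats the case $g=0$ under a majorant condition, again through Robinson's perturbation theorem, and a semismooth variant is studied in [2]. The extensions [1, 16] of this method and related ones are cited from memory; we could not consult their proofs.

The purpose of this note is to prove the theorem of [12] more simply. The main point is that, for a suitable $\lambda$, any minimizer of

$$z\longmapsto \|z\|+\lambda\operatorname{dist}(y+Az,C)$$

is a shortest solution of $y+Az\in C$. This gives at once the feasibility of a subproblem, the existence of a solution, and a bound for the step by the residual $\operatorname{dist}(f(x_k)+g(x_k),C)$. One estimate of this residual then both drives the induction and shows that the limit solves (1). The rate comes directly from $p^2=p+1$. Beyond elementary calculus, we use only one outside fact: a continuous, convex, coercive function on a reflexive Banach space attains its minimum [3, Corollary 3.23].

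The ingredients have precedents. The algorithm, the scalar recurrence and the linearization estimate are those of [12]. Bounding the step by the distance to $C$ is an idea used for the Gauss-Newton method by Burke and Ferris [4] and by Li and Ng [11]; see also [8]. The conclusion of Lemma 2.2 is a known consequence of Robinson's theorem. Our direct proof of it adapts exact penalization [6] and Ioffe's variational approach to regularity [10]. Comparison with a sequence $\theta^{p^k}$ is classical for the scalar secant method [17]. Our contribution is to combine these ideas into a short, complete proof.

Section 2 contains two lemmas. The algorithm is recalled in Section 3 and the theorem is proved in Section 4. Section 5, which is independent of the proof, gives an example. We write $\mathbb B_r(x)$ for the closed ball of center $x$ and radius $r$.

## 2. Preliminaries

Throughout, $X$ and $Y$ are real Banach spaces, $X$ is reflexive, and $\mathcal L(X,Y)$ is the space of bounded linear operators. The function $f$ is Fréchet differentiable and $C\subset Y$ is a nonempty closed convex cone. We set

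$$h=f+g,\qquad \rho(y)=\operatorname{dist}(y,C),\qquad p=\frac{1+\sqrt5}{2}.$$

The function $\rho$ is convex and continuous, and it vanishes exactly on $C$. In [12] the letter $K$ denotes both the cone and a constant; we keep it for the constant.

### 2.1. Divided differences

**Definition 2.1.** *Divided differences of $g$ of first and second order are operators $[v,w;g]\in\mathcal L(X,Y)$ and $[v,w,x;g]\in\mathcal L(X,\mathcal L(X,Y))$ which satisfy, for distinct points,*

$$[v,w;g](w-v)=g(w)-g(v),\qquad [v,w,x;g](x-v)=[w,x;g]-[v,w;g].$$

*The symbol $[w,w;g]$ is defined when $g$ is Fréchet differentiable at $w$, and then stands for $g'(w)$.*

We put $A(v,w)=f'(w)+[v,w;g]$.

**Lemma 2.1.** *Let $U\subset X$ be convex. Suppose that $f'$ is $L$-Lipschitz on $U$ and that $\|[v,w,x;g]\|\le K$ for distinct points of $U$. Then, for all $v,w,x\in U$ such that $[v,w;g]$ is defined,*

$$\|h(x)-h(w)-A(v,w)(x-w)\|\le\Big(\frac L2\|x-w\|+K\|x-v\|\Big)\|x-w\|.$$

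Proof. The contribution of $f$ is $\int_0^1\big(f'(w+t(x-w))-f'(w)\big)(x-w)\,dt$, whose norm is at most $\frac L2\|x-w\|^2$.

The contribution of $g$ is $g(x)-g(w)-[v,w;g](x-w)$. It vanishes if $x\in\{v,w\}$. If the three points are distinct, it equals $\big([v,w,x;g](x-v)\big)(x-w)$, whose norm is at most $K\|x-v\|\|x-w\|$. If $v=w\ne x$, apply this last bound to $v_t=w+t(x-w)$ and let $t\downarrow0$, noting that

$$[v_t,w;g](x-w)=\frac{g(v_t)-g(w)}{t}\longrightarrow g'(w)(x-w).\qquad\square$$

### 2.2. Linear inclusions

For $A\in\mathcal L(X,Y)$, let

$$T_Ax=Ax-C,\qquad T_A^{-1}y=\{u\in X\mid Au\in y+C\}.$$

The map $T_A$ is *onto* if all the sets $T_A^{-1}y$ are nonempty. In this case $\|T_A^{-1}\|$ is the supremum of $\operatorname{dist}(0,T_A^{-1}y)$ over $\|y\|\le1$. By positive homogeneity, $\|T_A^{-1}\|\le B$ means that

$$\inf\{\|u\|\mid Au\in y+C\}\le B\|y\|\qquad\text{for all }y\in Y. \tag{2}$$

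**Lemma 2.2.** *Let $A_1,A\in\mathcal L(X,Y)$. Suppose that $T_{A_1}$ is onto, $\|T_{A_1}^{-1}\|\le B$, $\|A-A_1\|\le M_1$ and $BM_1<1$. Put $M=B/(1-BM_1)$. Then, for every $y\in Y$, the inclusion $y+Az\in C$ has a solution of least norm, and this norm is at most $M\rho(y)$.*

Proof. Fix $\lambda>M$, so that $\lambda>B(1+\lambda M_1)$. The function

$$\varphi(z)=\|z\|+\lambda\rho(y+Az)$$

is continuous, convex and coercive. Let $z$ be a minimizer and put $r=\rho(y+Az)$.

Take $c\in C$ and $u\in T_{A_1}^{-1}(c-y-Az)$. Then $y+Az+A_1u\in c+C\subset C$, so $\rho(y+A(z+u))\le\|(A-A_1)u\|\le M_1\|u\|$. Hence

$$\|z\|+\lambda r=\varphi(z)\le\varphi(z+u)\le\|z\|+(1+\lambda M_1)\|u\|.$$

Taking the infimum over $u$ by (2), and then over $c$, gives $\lambda r\le B(1+\lambda M_1)r$. By the choice of $\lambda$, this forces $r=0$.

Thus $z$ solves the inclusion. It has least norm, because $\varphi$ equals the norm on the set of solutions. This least norm is at most $\varphi(0)=\lambda\rho(y)$ for every $\lambda>M$, hence at most $M\rho(y)$. $\square$

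## 3. Description of the algorithm

Let $X_0\subset X$ and let $x_0,x_1\in X_0$ be starting points for which $[x_0,x_1;g]$ is defined. We write $A_k=A(x_{k-1},x_k)$ and, as in [12], $T(v,w)=T_{A(v,w)}$.

**Algorithm** ([12]). For $k=1,2,\dots$:

1. Choose as $x_{k+1}$ any solution of
$$\text{minimize }\ \|x-x_k\|\quad\text{subject to}\quad h(x_k)+A_k(x-x_k)\in C. \tag{3}$$
2. If $x_{k+1}=x_k$, stop.

**Remark 1.** If the algorithm stops, the constraint in (3) shows that $h(x_k)\in C$. We then continue the sequence by setting $x_j=x_k$ for all $j>k$.

**Remark 2.** If $T(x_0,x_1)$ is onto and its inverse has finite norm, then $x_2$ exists by Lemma 2.2 with $A=A_1$. The number $\|x_2-x_1\|$ does not depend on the choice of $x_2$.

## 4. Convergence analysis of the algorithm

We begin with the scalar sequence that defines the radius.

**Proposition 4.1.** *Let $M,L,K,\alpha,\beta$ be positive numbers with $\alpha\le M$, $\alpha\le\beta\le2\alpha$ and $q=M^2\big(\frac L2+2K\big)<1$. Define*

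$$s_0=\alpha,\qquad s_1=\beta-\alpha,\qquad s_k=M\Big(\frac L2s_{k-1}+K(s_{k-1}+s_{k-2})\Big)s_{k-1}\quad(k\ge2). \tag{4}$$

*Then, for every $k\ge0$,*

$$\sum_{j\ge k}s_j\le\frac{M}{q\big(1-q^{p^k(p-1)/\sqrt5}\big)}\,q^{p^k/\sqrt5}.$$

Proof. The numbers $e_k=\frac Mq\,q^{p^k/\sqrt5}$ decrease with $k$. We claim that $0\le s_k\le e_k$. This holds for $k=0,1$, since $p<\sqrt5$ gives $e_0\ge e_1\ge M$. For $k\ge2$, induction and $p^k=p^{k-1}+p^{k-2}$ give

$$0\le s_k\le M\Big(\frac L2+2K\Big)e_{k-2}e_{k-1}=\frac qM\,e_{k-2}e_{k-1}=e_k.$$

The ratios $e_{j+1}/e_j=q^{p^j(p-1)/\sqrt5}$ are less than $1$ and decrease with $j$. Therefore $\sum_{j\ge k}e_j\le e_k/(1-e_{k+1}/e_k)$, which is the stated bound. $\square$

We can now prove the theorem of Pietrus and Jean-Alexis.

**Theorem 4.1.** *Let $X$ (reflexive), $Y$, $C$, $f$, $g$, $X_0$ and $T$ be as above. Suppose that $x_0,x_1\in X_0$, that $T(x_0,x_1)$ is onto, and that the following hold for positive numbers $B,L,K,M_1,\alpha,\beta$:*

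(a) $\|T^{-1}(x_0,x_1)\|\le B$;

(b) *$f'$ is $L$-Lipschitz on $X_0$;*

(c) *on $X_0$, the function $g$ is continuous and has first and second order divided differences;*

(d) *$BM_1<1$ and $\alpha\le\beta\le2\alpha$;*

(e) *$\|x_1-x_0\|\le\alpha\le M:=B/(1-BM_1)$, and the first computed iterate satisfies $\|x_2-x_1\|\le\beta-\alpha$;*

(f) *$q:=M^2\big(\frac L2+2K\big)<1$ and, for distinct $v,w,x\in X_0$,*

$$\|[v,w,x;g]\|\le K,\qquad\|A(v,w)-A(x_0,x_1)\|\le M_1.$$

*Then $t^*=\sum_{k\ge0}s_k$, with $(s_k)$ given by (4), is finite. If $\mathbb B_{t^*}(x_0)\subset X_0$, every subproblem (3) met by the algorithm has a solution. Whichever solutions are chosen, $(x_k)$ stays in $\mathbb B_{t^*}(x_0)$ and converges to a point $x^*$ with $f(x^*)+g(x^*)\in C$, and*

$$\|x^*-x_k\|\le\frac{M}{q\big(1-q^{p^k(p-1)/\sqrt5}\big)}\,q^{p^k/\sqrt5}\qquad\text{for all }k\ge0. \tag{5}$$

Proof. Proposition 4.1 shows that $t^*$ is finite. Suppose that $U=\mathbb B_{t^*}(x_0)\subset X_0$. By (e), $\|x_{j+1}-x_j\|\le s_j$ for $j=0,1$. We show by induction on $k\ge2$ that $x_{k+1}$ exists and that

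$$\|x_{k+1}-x_k\|\le M\rho(h(x_k))\le s_k. \tag{6}$$

Suppose that $x_0,\dots,x_k$ have been obtained, with $\|x_{j+1}-x_j\|\le s_j$ for $j<k$. These points lie in $U$. If $x_k=x_{k-1}$, then (6) holds by Remark 1.

Otherwise, (f) gives $\|A_k-A_1\|\le M_1$. Lemma 2.2, with $A=A_k$ and $y=h(x_k)$, shows that (3) has a solution and that every solution satisfies the first inequality in (6). By the choice of $x_k$, the point $h(x_{k-1})+A_{k-1}(x_k-x_{k-1})$ lies in $C$. Lemma 2.1 bounds its distance from $h(x_k)$, so

$$M\rho(h(x_k))\le M\Big(\frac L2s_{k-1}+K(s_{k-1}+s_{k-2})\Big)s_{k-1}=s_k.$$

This completes the induction.

Since $\sum s_k$ converges, $(x_k)$ converges to some $x^*\in U$, and $\|x^*-x_k\|\le\sum_{j\ge k}s_j$. Proposition 4.1 now gives (5). Finally, by (6) and continuity, $\rho(h(x^*))=\lim\rho(h(x_k))=0$, that is, $h(x^*)\in C$. $\square$

**Remark 3.** The statement in [12] leaves $t^*$ unspecified, and its proof takes the limit of a majorizing sequence $(t_k)$. That sequence is $t_k=s_0+\dots+s_{k-1}$, so our radius is the same. The recurrence printed in [12, Proposition 4.1] has $2K$ in place of $K$, which could only enlarge the radius.

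## 5. Numerical results

We illustrate the theorem with the classical case of a quadratic function, where the iterates can be computed exactly.

**Example.** Let $X=Y=\mathbb R$, $C=(-\infty,0]$, $f(x)=10x$ and $g(x)=10x^2$, so that $A(v,w)=10(1+v+w)$. Take $X_0=[-\frac18,\frac14]$, $x_0=\frac19$ and $x_1=\frac1{99}$. For positive $x_{k-1}$ and $x_k$, the solution of (3) is

$$x_{k+1}=\frac{x_{k-1}x_k}{1+x_{k-1}+x_k},\qquad\text{so that}\qquad 1+\frac1{x_{k+1}}=\Big(1+\frac1{x_{k-1}}\Big)\Big(1+\frac1{x_k}\Big).$$

Hence $x_k=1/(10^{n_k}-1)$, where $n_0=1$, $n_1=2$ and $n_{k+1}=n_k+n_{k-1}$. The limit is $x^*=0$.

Table 1. Errors of the iterates

| step $k$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $x_k-x^*$ | $1/9$ | $1/99$ | $1/999$ | $1/(10^5-1)$ | $1/(10^8-1)$ | $1/(10^{13}-1)$ |

Assumptions (a)–(f) hold with $B=0.1$, $L=2$, $K=10$, $M_1=4$, $\alpha=0.11$ and $\beta=0.12$, which give $M=\frac16$ and $q=\frac7{12}$. By induction, (4) gives $s_{k+1}\le s_k/4$ for $k\ge1$. Thus $t^*<0.13$ and $\mathbb B_{t^*}(x_0)\subset X_0$. Since $n_k/p^k$ has a finite positive limit, the order $p$ in Theorem 4.1 cannot be increased.
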